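# Canonical Angles in Randomized Subspace Approximations: Matching Upper and Lower Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized SVD approximates the leading singular subspaces of a matrix, and its error is measured by canonical angles. Matching upper and lower bounds on these angles have so far required multiplicative oversampling and a nearly flat tail of singular values. We remove both assumptions. For every matrix, target rank, sample size and number of power iterations, we determine the tangent of each canonical angle up to an absolute constant factor. The answer is an explicit function of the singular values, computable for all angles in nearly linear time. A second theorem gives the tangent with relative error tending to zero under a local condition on the spectrum. This condition allows polynomial decay, and for flat tails the result sharpens the bounds of Dong, Martinsson and Nakatsukasa.

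## 1 Introduction

Principal component analysis, spectral clustering and leverage score sampling all use the leading singular subspaces of a large matrix. These are often computed by the randomized SVD [11]. Given a matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, the method draws a Gaussian matrix $\Omega$ with $l$ columns and forms $(AA^*)^qA\Omega$. Its accuracy is described by the canonical angles $\theta_1\le\dots\le\theta_k$ between the range of this product and the span of the first $k$ left singular vectors.

Our starting point is the main theorem on subspace approximation in Dong's thesis [7, Theorem 3.1], obtained with Martinsson and Nakatsukasa [8]. Put $d_s=\sigma_s^{4q+2}$ and $\eta=(\sum_{s>k}d_s)^2/\sum_{s>k}d_s^2$. Written in terms of tangents, it states that if $l/k$ and $\eta/l$ are large enough, then with high probability

$$\tan^2\theta_i=\Big(1+O\big(\sqrt{k/l}+\sqrt{l/\eta}\big)\Big)\frac{\sum_{s>k}d_s}{l\,d_i}\qquad(1\le i\le k).\tag{1.1}$$

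The condition on $\eta$ fails for the decaying spectra on which the method works best. Geometric decay gives $\eta=O(1)$, and $d_s=s^{-\rho}$ with fixed $\rho>1$ gives $\eta=O(k)$. Outside its hypotheses, the expression in (1.1) can be too large or too small by an unbounded factor.

### 1.1 Our Contributions

**Matching bounds without assumptions.** Theorem 3.1 gives an explicit number that equals $\tan^2\theta_i$ up to an absolute constant factor, together with tail bounds on both sides. It covers every spectrum, every $l\ge k$, every $q$ and every angle.

**Asymptotically exact bounds under spectral decay.** Theorem 4.1 determines $\tan^2\theta_i$ with small relative error under a condition much weaker than those of (1.1). It implies (1.1) with $l/\eta$ in place of $\sqrt{l/\eta}$ (Corollary 4.2).

### 1.2 Related Work

Classical theory bounds the error of subspace iteration at the rate $(\sigma_{l+1}/\sigma_i)^{2q+1}$, with a prefactor that depends on the starting matrix [13]. Gu [10] uses gaps of this kind in the randomized setting. Saibaba [14] bounds $\tan\theta_i$ by $(\sigma_{k+1}/\sigma_i)^{2q+1}$ times the norm of a quotient of Gaussian matrices.

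The closest work after [7, 8] is by Wang and Townsend [17]. They express the distribution function of the largest angle $\theta_k$ exactly, as an average of a matrix hypergeometric function over random orthonormal frames, and evaluate it by Monte Carlo sampling. From it they derive upper bounds with explicit constants and no flatness assumption. For example, when $l>k$ and $r\ge k+l$, their inequality (1.4) gives, with probability at least $1-\delta$,

$$\tan^2\theta_k\le\frac1{2\delta}\Big(\sum_{s\le k}d_s^{-1}\Big)\Big(\sum_{s>k}d_s\Big).\tag{1.2}$$

Section 5 shows that (1.2) can exceed the true value by a factor exponential in $l-k$. For the low-rank approximation error, Epperly and Webber [9] prove bounds that are sharp for worst-case matrices. To our knowledge, no earlier explicit bound on the angles is sharp for every matrix.

The scalar equation in Theorem 4.1 is familiar from expected sketched projections [4, 5], sketched pseudoinverses [12] and ridge regression [3]. Those works suggest our leading term, and our proof uses the standard leave-one-out identity [15]. What we add is a bound for each angle whose error depends only on two local counts. Individual singular values of Gaussian matrices are studied in [16] for square isotropic matrices and in [2] under general covariance. We also borrow the Cauchy–Binet expansion from volume sampling [6], and the splitting of a minimum-norm problem into head and tail from [1].

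Section 2 reduces the problem to a random matrix pencil. Sections 3 and 4 state and prove the two theorems, and Section 5 evaluates them on three spectra. The Gaussian estimates are proved in Appendix A.

## 2 Problem Setup

### 2.1 Notation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A standard Gaussian matrix has independent centered Gaussian entries with $\mathbb E|g|^2=1$, circularly symmetric if $\mathbb F=\mathbb C$. We write $\chi_n^2$ for the squared norm of a standard Gaussian vector in $\mathbb F^n$, $\|\cdot\|$ for the Euclidean or spectral norm, and $e_u$ for the elementary symmetric polynomial of degree $u$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For $w\ge1$, a nonnegative random variable $Y$ is called **$w$-bounded** if

$$\mathbb P(Y>t)\le(C/t)^{cw}\quad\text{for all }t>0.$$

A prefactor $C^w$ on the right can be absorbed into the constants. By the union bound, the sum and the product of two $w$-bounded variables are $w$-bounded, whether or not they are independent.

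### 2.2 Randomized SVD and Power Iterations

Fix an SVD $A=U\Sigma V^*$ of a rank-$r$ matrix over $\mathbb F$, and let $1\le k\le l<r$. Let $\Omega$ be standard Gaussian over $\mathbb F$ with $l$ columns. The computed left and right subspaces are the ranges of $U\Sigma^{2q+1}V^*\Omega$ and $V\Sigma^{2q+2}V^*\Omega$.

We treat both at once. Set $d_s=\sigma_s^{4q+2}$ for the left subspace and $d_s=\sigma_s^{4q+4}$ for the right one. Let $\theta_1\le\dots\le\theta_k$ be the canonical angles with the span of the first $k$ columns of $U$ or $V$, respectively.

A dimension count gives $\theta_i=0$ for $i\le k+l-r$. For any other $i\le k$, put

$$N=r-k,\qquad a=(d_1,\dots,d_k),\qquad b=(d_{k+1},\dots,d_r),\qquad j=l+1-i\le N.\tag{2.1}$$

### 2.3 Canonical Angles as Eigenvalues of a Pencil

The proofs use symmetries that need a more general setting. Let $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_N)$ be any positive nonincreasing sequences. Let $1\le i\le k$, $1\le j\le N$ and $l=i+j-1$. For a standard Gaussian $G=[G_a;G_b]\in\mathbb F^{(k+N)\times l}$, set

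$$W_a=G_a^*\operatorname{diag}(a)G_a,\qquad W_b=G_b^*\operatorname{diag}(b)G_b.$$

Let $\mu_1\ge\dots\ge\mu_l$ be the eigenvalues of $(W_a+W_b)^{-1}W_a$, and let $\gamma_s=\mu_s/(1-\mu_s)\in[0,\infty]$. Define $\gamma(a,i;b,j)=\gamma_i$. This is positive and finite almost surely, because $\operatorname{rank}W_a\ge i$ and $\operatorname{rank}W_b\ge j$. By the Courant–Fischer theorem,

$$\gamma(a,i;b,j)=\min_{\dim E=j}\ \max_{0\ne x\in E}\frac{x^*W_ax}{x^*W_bx}=\max_{\dim E=i}\ \min_{0\ne x\in E}\frac{x^*W_ax}{x^*W_bx}.\tag{2.2}$$

**Lemma 2.1.** *Let $a'=(1/a_k,\dots,1/a_1)$ and $b'=(1/b_N,\dots,1/b_1)$.*

1. *In the setting (2.1), $\cot^2\theta_i\overset d=\gamma(a,i;b,j)$.*
2. *(Exchange.) $\gamma(a,i;b,j)\overset d=1/\gamma(b,j;a,i)$.*
3. *(Inversion.) $\gamma(a,i;b,j)\overset d=1/\gamma(a',k+1-i;\,b',N+1-j)$.*
4. *(Monotonicity.) Each of the following changes stochastically increases $\gamma$: raising an entry of $a$; appending an entry to $a$; lowering an entry of $b$; prepending an entry to $b$ while replacing $j$ by $j+1$.*

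*Proof.* Let $P$ be the orthogonal projector onto the range of $D^{1/2}G$, where $D=\operatorname{diag}(a,b)$. The $i$-th largest eigenvalue of its leading $k\times k$ block is $\mu_i$. Taking $G=V^*\Omega$ gives $\mu_i=\cos^2\theta_i$, which proves part 1. Part 2 follows from (2.2).

The range of $I-P$ is $D^{-1/2}\operatorname{range}(G)^\perp$. The subspace $\operatorname{range}(G)^\perp$ is uniformly distributed and has dimension $(k+1-i)+(N+1-j)-1$. The $(k+1-i)$-th largest eigenvalue of the leading block of $I-P$ is $1-\mu_i$. This proves part 3.

The first three changes in part 4 increase the quotient in (2.2). For the fourth, restrict the max–min formula for the enlarged problem to the kernel of the new row. The restricted problem has the law of the original one. ∎

## 3 Space-agnostic Bounds for Arbitrary Spectra and Oversampling

The $i$-th angle is governed by the spectrum near $a_i=d_i$ and near $b_j=d_{k+l+1-i}$. For an integer $u\ge0$, define the head and tail sums

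$$H_a(u)=\sum_{s\le i-u}\frac1{a_s},\quad T_a(u)=\sum_{s\ge i+u}a_s,\qquad H_b(u)=\sum_{s\le j-u}\frac1{b_s},\quad T_b(u)=\sum_{s\ge j+u}b_s.$$

Empty sums are zero. Define the **width**

$$w=\min\{u\ge1:\ H_a(u)T_a(u)\le u^2\ \text{ and }\ H_b(u)T_b(u)\le u^2\}.\tag{3.1}$$

With the convention $w/0=\infty$, put

$$\alpha=\operatorname{median}\Big\{\frac{T_a(w)}w,\ a_i,\ \frac w{H_a(w)}\Big\},\qquad \beta=\operatorname{median}\Big\{\frac{T_b(w)}w,\ b_j,\ \frac w{H_b(w)}\Big\}.\tag{3.2}$$

By (3.1), the interval $[T_a(w)/w,\ w/H_a(w)]$ is nonempty, and $\alpha$ is its nearest point to $a_i$. The same description applies to $\beta$.

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. For every matrix of rank $r$, all $k\le l<r$ and $q\ge0$, every index $i\le k$ with $i>k+l-r$, and all $t\ge1$,*

$$\mathbb P\Big(\frac1t\cdot\frac\beta\alpha\le\tan^2\theta_i\le t\cdot\frac\beta\alpha\Big)\ge1-\Big(\frac Ct\Big)^{cw}.$$

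Three comments are in order.

- Any deterministic bound on $\tan^2\theta_i$ that holds with probability $1/2$ is at least $c\beta/\alpha$. Thus the theorem is optimal up to a constant for each individual matrix.
- The head and tail sums are prefix and suffix sums. The conditions in (3.1) are monotone in $u$, and $w\le j$ because $T_a(j)=H_b(j)=0$. Bisection therefore evaluates all the bounds in $O(r+k\log l)$ operations.
- A polynomial tail is unavoidable. For $r=2$ and $k=l=1$, the tangent is a multiple of the modulus of a ratio of two Gaussians.

*Proof of Theorem 3.1.* We show that $\gamma\beta/\alpha$ is $w$-bounded for every quadruple $(a,i;b,j)$ as in Section 2.3. The exchange symmetry preserves $w$ and swaps $\alpha$ with $\beta$, so it then gives the other tail.

Dividing $a$ by $\alpha$ and $b$ by $\beta$ leaves $w$ unchanged. We may therefore assume $\alpha=\beta=1$, which implies

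$$H_a(w),\ T_a(w),\ H_b(w),\ T_b(w)\le w.\tag{3.3}$$

**Reduction to three cases.** At least one of the following holds:

- (I) $a_i\le1$ and $T_b(w-1)\ge w/6$;
- (II) $b_j\ge1$ and $H_a(w-1)\ge w/6$;
- (III) $a_i>1>b_j$ and $H_a(w)=T_b(w)=w$.

Indeed, by (3.2), $a_i>1$ forces $H_a(w)=w$, and $b_j<1$ forces $T_b(w)=w$. This covers every possibility except $a_i\le1\le b_j$.

In that remaining situation, if $w=1$ then $T_b(0)\ge1$ gives (I). If $w\ge2$, then (3.3) gives $T_a(w-1)\le w+1$ and $H_b(w-1)\le w+1$. By the minimality of $w$, one of $H_a(w-1)$ and $T_b(w-1)$ exceeds $(w-1)^2/(w+1)\ge w/6$.

Inversion followed by exchange preserves the law of $\gamma$, the width and the normalization, and it turns (II) into (I). It remains to treat (I) and (III).

**Case (I): deflation.** By (3.3),

$$T_a(0)\le2w,\qquad\sum_{s\le j}\min(1,1/b_s)\le2w.$$

Also $\sum_{s\ge j}\min(1,b_s)\ge w/6$: this sum is at least $w$ if $b_{j+w-1}\ge1$, and at least $T_b(w-1)$ otherwise.

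Let $W$ be the matrix of Lemma A.3. By Lemma A.2, $Y=\operatorname{tr}W^{-1}+w\|W^{-1}\|$ is $w$-bounded. For $t\ge1$, Lemma A.3 with parameter $tw$ gives $\mathbb P(\gamma>CtY)\le e^{-tw}\le t^{-w}$. Hence $\gamma/Y$ is $w$-bounded, and so is $\gamma$.

**Case (III): growth of a determinant.** We will show that, after normalization, $\log\det(W_a+yW_b)$ grows at most like $w\sqrt y$. A large value of $\gamma$ would force it to grow linearly over a long interval.

First we modify the sequences using Lemma 2.1(4).

- For $|s-i|<w$, replace $a_s$ by $\max(a_s,1)$, appending ones if $i+w-1>k$.
- For $|s-j|<w$, replace $b_s$ by $\min(b_s,1)$. If $j<w$, prepend $w-j$ ones and reset $j=w$.

Both sequences remain nonincreasing, and the four sums in (3.3) are unchanged. We keep the same value of $w$, whose minimality is no longer needed.

Write $d=(a,b)$ for the modified weights. For a set $S$ of $l$ rows, put $d_S=\prod_{s\in S}d_s$ and $\Delta_S=|\det G_S|^2$. Let $n(S)$ count the rows of $S$ that belong to $G_b$. Let $S_0$ consist of the first $i+w-1$ rows of $G_a$ and the first $j-w$ rows of $G_b$, so that $|S_0|=l$. With $R$ from Lemma A.4, the Cauchy–Binet formula gives

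$$F(y):=\frac{\det(W_a+yW_b)}{R\,d_{S_0}\,y^{j-w}}=\sum_{|S|=l}y^{n(S)-n(S_0)}\frac{d_S}{d_{S_0}}\frac{\Delta_S}R.\tag{3.4}$$

*Upper bound on $F$.* Let $y\ge1$ and consider the weights $(a,yb)$. By (3.3) and the modification, their reciprocals sum to at most $4w$ over $S_0$. The weights themselves sum to at most $4wy$ over its complement. Group (3.4) by $u=|S\setminus S_0|$, and use Lemma A.4 together with $e_u(x)\le(\sum_sx_s)^u/u!$. This gives

$$\mathbb EF(y)\le\sum_{u\ge0}\frac{(48w^2y)^u}{(u!)^2}\le e^{14w\sqrt y}.\tag{3.5}$$

*Lower bound on $F$.* Keep only the sets $S$ obtained from $S_0$ by exchanging $2w$ rows of $G_a$ for $2w$ rows of $G_b$. Their contribution to (3.4) has the form $\zeta y^{2w}$. Their coefficients $d_S/d_{S_0}$ sum to

$$e_{2w}(1/a_1,\dots,1/a_{i+w-1})\;e_{2w}(b_{j-w+1},\dots,b_N).$$

In each list, the entries other than the $2w-1$ largest sum to $w$, by (III). Choosing $2w$ distinct entries one at a time therefore gives $(2w)!\,e_{2w}\ge w^{2w}$. So the coefficients sum to at least $16^{-w}$. Convexity of $x\mapsto x^{-1/12}$ and Lemma A.4 now give

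$$\mathbb E\zeta^{-1/12}\le C^w.\tag{3.6}$$

*Comparison.* Fix $\tau\ge0$, and set $y_0=e^{28+4\tau}$ and $L=(100y_0)^2$. By (3.5), (3.6) and Markov's inequality, outside an event of probability $C^we^{-\tau w/12}$ we have

$$\zeta\ge e^{-\tau w},\qquad F(1)\le e^{(14+\tau)w},\qquad F(L)\le e^{(1400y_0+\tau)w}.\tag{3.7}$$

We claim that (3.7) implies $\gamma<L$. Put $f(y)=\log(F(y)/y^{w-1})$. Since $\det(W_a+yW_b)$ is proportional to $\prod_s(\mu_s+y(1-\mu_s))$ and $l-i=j-1$,

$$yf'(y)=\varphi(y)-\psi(y),\qquad\varphi(y)=\sum_{s\le i}\frac y{\gamma_s+y},\quad\psi(y)=\sum_{s>i}\frac{\gamma_s}{\gamma_s+y}.$$

Here $\varphi$ is nondecreasing and $\psi$ is nonincreasing.

By (3.7), $f(y_0)\ge w(\log y_0-\tau)\ge0$ and $f(y_0)-f(1)\ge\frac w2\log y_0$. Since $yf'(y)$ is nondecreasing, it follows that $\varphi(y_0)-\psi(y_0)\ge w/2$.

Suppose that $\gamma_i\ge L$. For $2y_0\le y\le L$ and $s\le i$,

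$$\frac y{\gamma_s+y}\ge\frac y{2\gamma_s}\ge\frac y{2y_0}\cdot\frac{y_0}{\gamma_s+y_0}.$$

Therefore

$$yf'(y)\ge\frac y{2y_0}\big(\varphi(y_0)-\psi(y_0)\big)\ge\frac{wy}{4y_0}.$$

Also $f'\ge0$ on $[y_0,2y_0]$. Integrating gives $f(L)\ge w(2500y_0-\frac12)$. This contradicts (3.7), because $f(L)\le\log F(L)$ and $\tau\le y_0$.

We have proved that $\mathbb P(\gamma\ge10^4e^{56+8\tau})\le C^we^{-\tau w/12}$ for all $\tau\ge0$. Hence $\gamma$ is $w$-bounded. ∎

## 4 Asymptotically Exact Space-agnostic Bounds

The constant factor can be replaced by $1+o(1)$ when the relevant part of the tail is much more crowded than the part of the head near $a_i$. In the setting (2.1), define $\lambda>0$, $v$ and $\kappa$ by

$$\sum_{s=1}^N\frac{b_s}{b_s+\lambda}=j-\frac12,\qquad v=\sum_{s=1}^N\frac{b_s\lambda}{(b_s+\lambda)^2},\qquad\kappa=\sum_{s=1}^k\min\Big(\frac{a_s}{a_i},\frac{a_i}{a_s}\Big).$$

Thus $v$ is a smoothed count of the tail entries comparable to $\lambda$. Likewise, $\kappa\in[1,k]$ is a smoothed count of the head entries comparable to $a_i$.

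**Theorem 4.1.** *There are absolute constants $C,c>0$ such that, if $t\ge1$ and $\kappa+t\le cv$, then with probability at least $1-10e^{-t}$,*

$$\Big|\frac{d_i}\lambda\tan^2\theta_i-1\Big|\le C\sqrt{\frac{\kappa+t}v}.$$

*Proof.* We again treat general quadruples, rescaled so that $a_i=\lambda=1$. Inversion preserves this normalization, as well as $v$ and $\kappa$, and it replaces $\gamma$ by $1/\gamma$ in law. It therefore suffices to show that $\sqrt\gamma\le1+C\sqrt{(\kappa+t)/v}$ with probability at least $1-5e^{-t}$.

Let $W=\sum_sb_sg_sg_s^*$, with $g_s\in\mathbb F^j$, be the matrix of Lemma A.3.

**Bounding $\|W^{-1}\|$.** Put $h=\sum_{s\le j}1/(1+b_s)$. The equation for $\lambda$ says that $\sum_{s>j}b_s/(1+b_s)=h-\frac12$. Hence $v\le2h-\frac12$. Moreover, $v\ge h/2$ if $b_j\ge1$, and $v\ge(h-\frac12)/2$ otherwise. Since $v\ge1$,

$$\sum_{s\le j}\min(1,1/b_s)\le2h\le5v,\qquad\sum_{s>j}\min(1,b_s)\ge h-\tfrac12\ge v/4.$$

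In particular $N>j$. Lemma A.2 with $w=v$ gives an absolute constant $K\ge1$ such that $\mathbb P(\|W^{-1}\|>K/v)\le e^{-v}\le e^{-t}$.

**Bounding $\operatorname{tr}W^{-1}$.** Set

$$\delta=\sqrt{12Kt/v},\qquad x=1+\delta,\qquad p=\lfloor\delta v/(2K)\rfloor.$$

If $c$ is small enough, then $\delta\le1$. It follows that $\delta v\ge2$ and $p\delta\ge3t$.

Let $W_s=W-b_sg_sg_s^*$ and $\xi_s=g_s^*W_s^{-1}g_s$. The Sherman–Morrison formula gives $\sum_sb_s\xi_s/(1+b_s\xi_s)=j$. On the other hand, $\sum_sb_sx/(1+b_sx)\ge j-\frac12+\delta v/2$. Subtracting,

$$\frac{\delta v}4\le\sum_s\frac{b_s(x-\xi_s)}{(1+b_sx)(1+b_s\xi_s)}\le\sum_s\frac{b_sx}{(1+b_sx)^2}\Big(\frac x{\xi_s}-1\Big)_+\le\frac2p\sum_s\frac{b_s}{(1+b_s)^2}\Big(\frac x{\xi_s}\Big)^p.\tag{4.1}$$

The middle step uses $1+b_s\xi_s\ge(\xi_s/x)(1+b_sx)$ when $\xi_s<x$. The last step uses $(y-1)_+\le y^p/p$.

Let $\mathcal E$ be the event that $\operatorname{tr}W^{-1}>1+3\delta$ and $\|W^{-1}\|\le K/v$. Let $\mathcal E_s$ be the event that the eigenvalues of $W_s^{-1}$, each truncated at $K/v$, sum to more than $1+3\delta$. Since $W_s^{-1}\succeq W^{-1}$, we have $\mathcal E\subset\mathcal E_s$. Conditioning on $W_s$ and applying Lemma A.1(c) gives

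$$\mathbb E[\mathbf 1_{\mathcal E_s}\xi_s^{-p}]\le(1+3\delta-2pK/v)^{-p}\le(1+2\delta)^{-p}.$$

Multiply (4.1) by $\mathbf 1_{\mathcal E}$ and take expectations:

$$\mathbb P(\mathcal E)\le\frac8{p\delta}\Big(\frac{1+\delta}{1+2\delta}\Big)^p\le\frac8{p\delta}e^{-p\delta/3}\le3e^{-t}.$$

**Conclusion.** Since $T_a(0)\le\kappa$, Lemma A.3 shows that, with probability at least $1-5e^{-t}$,

$$\sqrt\gamma\le\sqrt{1+3\delta}+(3\sqrt\kappa+\sqrt{2t})\sqrt{K/v}.$$

This is the required bound. ∎

**Corollary 4.2.** *If $l\ge Ck$ and $\eta\ge4l$, then with probability at least $1-e^{-k}$, simultaneously for all $i\le k$,*

$$\tan^2\theta_i=\Big(1+O\big(\sqrt{k/l}+l/\eta\big)\Big)\frac{\sum_{s>k}d_s}{l\,d_i}.$$

*Proof.* Let $M=\sum_sb_s$ and $x=j-\frac12\in[l-k,l]$. The equation for $\lambda$ and the Cauchy–Schwarz inequality give

$$\frac{M^2}{M^2/\eta+\lambda M}\le x\le\frac M\lambda,\qquad\text{so}\qquad\Big(1-\frac x\eta\Big)\frac Mx\le\lambda\le\frac Mx.$$

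Consequently,

$$v=x-\sum_s\frac{b_s^2}{(b_s+\lambda)^2}\ge x-\frac{M^2}{\eta\lambda^2}\ge x-\frac{16x^2}{9\eta}\ge\frac l4.$$

Apply Theorem 4.1 with $\kappa\le k$ and $t=2k+3$, and take a union bound over $i$. ∎

## 5 Examples

Here $\asymp$ denotes equality up to constant factors. For an angle, it is meant in the sense of Theorem 3.1.

**Example 1 (geometric decay).** Suppose that $d_{s+1}\le d_s/2$ for all $s$. Every matrix with distinct singular values satisfies this once $q$ is large enough. Then $T_a(1)\le a_i\le1/H_a(1)$, and likewise for $b$. So $w=1$, $\alpha=a_i$ and $\beta=b_j$. For the left subspace,

$$\tan\theta_i\asymp\Big(\frac{\sigma_{k+l+1-i}}{\sigma_i}\Big)^{2q+1}.$$

For $i=k$ this is the classical rate, with a prefactor independent of all dimensions. For $i<k$ it is faster than the classical rate $(\sigma_{l+1}/\sigma_i)^{2q+1}$. The right side of (1.2) exceeds the typical value of $\tan^2\theta_k$ by a factor of at least $c\,2^{l-k}$.

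**Example 2 (polynomial decay).** Let $d_s=s^{-\rho}$ with $\rho>1$ and $r\ge4l$. Constants in this example depend on $\rho$.

We have $T_b(u)\asymp l^{1-\rho}$ for $u\le j$, and $H_b(u)\asymp jl^\rho$ for $u\le j/2$. Hence $w\asymp j$ and $\beta\asymp l^{1-\rho}/j$. Next, $T_a(w)\le ja_i$ and $H_a(w)\le i/a_i$, with $H_a(w)\asymp i/a_i$ when $i\ge2w$. Hence $\alpha\asymp a_ij/l$. For every $l\ge k$,

$$\tan^2\theta_i\asymp\Big(\frac il\Big)^\rho\Big(\frac l{l+1-i}\Big)^2.$$

If $l/k\to\infty$ and $r/l\to\infty$, comparison of the sums with integrals gives $\lambda^{-1/\rho}\pi/(\rho\sin(\pi/\rho))\sim l$ and $v\sim l/\rho$. Theorem 4.1 then yields, in probability,

$$\tan^2\theta_i=(1+o(1))\Big(\frac{\pi\, i}{\rho\,l\sin(\pi/\rho)}\Big)^\rho.$$

The expression in (1.1) is too large here by a factor of order $(l/k)^{\rho-1}$. The right side of (1.2) is of order $k^2/\delta$ for every $l$.

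**Example 3 (step spectrum).** Let $a$ and $b$ each be constant, with $r-k\ge3l$. Then $j/2\le w\le j$, $\alpha\asymp d_kj/l$ and $\beta\asymp d_{k+1}(r-k)/j$. Thus

$$\tan^2\theta_i\asymp\frac{d_{k+1}}{d_k}\cdot\frac{(r-k)\,l}{(l+1-i)^2}.$$

This has the order given by (1.1) when $l\ge2k$. For $i=k=l$, it is larger than that expression by a factor of order $k^2$.

## 6 Discussion

Theorem 3.1 determines the order of every canonical angle of the Gaussian randomized SVD from the spectrum alone. Theorem 4.1 identifies the leading constant when $\kappa\ll v$.

The constants produced by our proof of Theorem 3.1 are very large, and we have not tried to reduce them. For numerical guarantees on small problems, the explicit bounds of [14, 17] and the simulation estimates of [8] remain useful. Finding practical constants is a natural next step. Another is the extension to structured sketches, for which the rotational invariance behind Lemma 2.1 is unavailable.

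## Appendix A: Technical Lemmas

We use two standard consequences of rotational invariance. Let $\Gamma\in\mathbb F^{m\times n}$, with $m\ge n$, and $g\in\mathbb F^n$ be independent and standard Gaussian. Let $D$ be positive definite. Then

$$\det(\Gamma^*\Gamma)\overset d=\prod_{s=m-n+1}^m\chi_s^2,\qquad g^*(\Gamma^*D\Gamma)^{-1}g\overset d=\frac{\chi_n^2}{\varrho^2},\tag{A.1}$$

with independent factors. Here $\varrho$ is the distance from the last column of $D^{1/2}\Gamma$ to the span of the other columns. If $D=I$, then $\varrho^2\overset d=\chi^2_{m-n+1}$.

**Lemma A.1.** *Let $Z=\sum_sz_s|g_s|^2$, where $g$ is standard Gaussian, $0\le z_s\le z$ and $M=\sum_sz_s>0$. Then:*

- *(a) $\mathbb P(Z>t)\le\exp((2M-t)/(4z))$;*
- *(b) $\mathbb P(Z\le\varepsilon M)\le(e\varepsilon)^{M/(2z)}$ for $\varepsilon>0$;*
- *(c) $\mathbb EZ^{-p}\le(M-2pz)^{-p}$ for integers $1\le p<M/(2z)$.*

*In particular, when $z=1$, the variable $Z/w$ is $w$-bounded if $M\le6w$, and $w/Z$ is $w$-bounded if $M\ge w/6$.*

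*Proof.* Over either field, $\mathbb Ee^{y|g_s|^2}\le(1-2y)^{-1/2}$ for $y<1/2$. Hence $\mathbb Ee^{Z/(4z)}\le e^{M/(2z)}$, which gives (a). Concavity of the logarithm gives $\mathbb Ee^{-yZ}\le(1+2yz)^{-M/(2z)}$ for $y>0$. Markov's inequality with $y=1/(2z\varepsilon)$ gives (b). Integrating against $y^{p-1}/(p-1)!$ gives $\mathbb EZ^{-p}\le\prod_{s=1}^p(M-2sz)^{-1}$, and hence (c). ∎

**Lemma A.2.** *Let $W=G^*\operatorname{diag}(b)G$, where $G\in\mathbb F^{N\times j}$ is standard Gaussian and $j\le N$. Suppose that a real number $w\ge1$ satisfies*

$$\sum_{s\le j}\min(1,1/b_s)\le5w,\qquad\sum_{s\ge j}\min(1,b_s)\ge w/6.$$

*Then $\operatorname{tr}W^{-1}$ and $w\|W^{-1}\|$ are $w$-bounded.*

*Proof.* Let $g\in\mathbb F^j$ be an independent standard Gaussian vector, and set

$$\xi=g^*W^{-1}g=\min\Big\{\sum_s|y_s|^2/b_s:\ G^*y=g\Big\}.$$

Given $W$, the Paley–Zygmund inequality shows that $\xi\ge\frac12\operatorname{tr}W^{-1}$ with probability at least $1/12$. Projecting $g$ on a top eigenvector of $W^{-1}$ shows that $\xi\ge w\|W^{-1}\|$ with conditional probability at least $e^{-2w}$. It therefore suffices to prove that $\xi$ is $w$-bounded. We do so by constructing a feasible $y$.

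Let $n=\min(j,\lceil5w\rceil)$ and $p=j-n$. Split $G=[G_1;G_2]$ after row $p$. Choose a unitary matrix $[Q_1,Q_2]$, depending only on $G_1$, such that the $n$ columns of $Q_2$ span $\ker G_1$. Given $G_1$, the arrays $G_2Q_1$, $G_2Q_2$, $Q_1^*g$ and $Q_2^*g$ are independent and standard Gaussian.

*The last $N-p$ coordinates.* Let $D=\operatorname{diag}(\min(1,b_s))_{s>p}$. Let $y^{(2)}$ minimize $y^*D^{-1}y$ subject to $(G_2Q_2)^*y=Q_2^*g$, and call the minimum $\xi_2$. By (A.1), $\xi_2\overset d=\chi_n^2/\varrho^2$.

Conditionally on the other $n-1$ columns, $\varrho^2$ is a Gaussian quadratic form with matrix $D^{1/2}(I-P)D^{1/2}$, where $P$ is an orthogonal projector of rank $n-1$. This matrix has norm at most one. Its trace is at least the sum of all but the $n-1$ largest entries of $D$, which is $\sum_{s\ge j}\min(1,b_s)\ge w/6$. Since $n\le6w$, Lemma A.1 shows that $\xi_2$ is $w$-bounded. If $p=0$, then $\xi\le\xi_2$ and we are done.

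*The first $p$ coordinates.* Suppose $p\ge1$, so that $n\ge5w$. Then $b_p\ge1$, since otherwise the first hypothesis would fail. Put

$$y^{(1)}=((G_1Q_1)^*)^{-1}\big(Q_1^*g-(G_2Q_1)^*y^{(2)}\big).$$

The vector $[y^{(1)};y^{(2)}]$ is feasible. Given $G_1$ and $y^{(2)}$, the vector $x=y^{(1)}/(1+\|y^{(2)}\|^2)^{1/2}$ is centered Gaussian with covariance $(G_1G_1^*)^{-1}$. Unconditionally, $x$ is rotationally invariant, and $\|x\|^2\overset d=\chi_p^2/\chi_{n+1}^2$ by (A.1). Hence

$$\xi_1:=\sum_{s\le p}\frac{|x_s|^2}{b_s}\overset d=\frac{\sum_{s\le p}|g'_s|^2/b_s}{\chi_{n+1}^2}$$

for a standard Gaussian $g'$. The weights $1/b_s$ are at most one and sum to at most $5w$. So $\xi_1$ is $w$-bounded by Lemma A.1. Finally, $\|y^{(2)}\|^2\le\xi_2$, and therefore $\xi\le\xi_2+(1+\xi_2)\xi_1$. ∎

**Lemma A.3.** *On the probability space of $\gamma=\gamma(a,i;b,j)$ there is a matrix $W=G^*\operatorname{diag}(b)G$, with $G\in\mathbb F^{N\times j}$ standard Gaussian, such that for each $t>0$, with probability at least $1-e^{-t}$,*

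$$\sqrt\gamma\le\sqrt{a_i\operatorname{tr}W^{-1}}+\Big(3\sqrt{T_a(0)}+\sqrt{2ta_i}\Big)\sqrt{\|W^{-1}\|}.$$

*Proof.* In the min–max formula (2.2), take $E$ to be the kernel of the first $i-1$ rows of $G_a$. In an orthonormal basis of $E$ chosen from those rows alone, the other rows are still standard Gaussian. Let $W$ be the compression of $W_b$ to $E$. Then $\sqrt\gamma\le\|Y\|$, where

$$Y=B_1\Gamma B_2,\qquad B_1=\operatorname{diag}(a_i,\dots,a_k)^{1/2},\qquad B_2=W^{-1/2},$$

and $\Gamma$ is standard Gaussian and independent of $W$.

Condition on $W$, and put $\nu_1=\|B_1\|\|B_2\|_F$ and $\nu_2=\|B_1\|_F\|B_2\|$. Over $\mathbb R$, the Chevet–Gordon inequality states that $\mathbb E\|Y\|\le\nu_1+\nu_2$ for any fixed $B_1,B_2$ [11, Proposition 10.1].

Over $\mathbb C$, diagonalizing $B_1,B_2$ and separating real and imaginary parts gives the same bound with a factor $\sqrt2$. To remove that factor from $\nu_1$, let $Y'$ be an independent copy of $Y$. The matrices $Z_\pm=(Y\pm Y')/\sqrt2$ are also independent copies of $Y$, and $YY^*-Y'Y'^*=Z_+Z_-^*+Z_-Z_+^*$. We have $\|\mathbb EYY^*\|=\nu_1^2$. Jensen's inequality, followed by the preceding bound applied conditionally on $Z_-$, gives

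$$(\mathbb E\|Y\|)^2\le\nu_1^2+2\,\mathbb E\|Z_+Z_-^*\|\le\nu_1^2+2\sqrt2\,\nu_2(\nu_1+\mathbb E\|Y\|).$$

Thus $\mathbb E\|Y\|\le\nu_1+3\nu_2$ over either field.

As a function of $\Gamma$, the norm $\|Y\|$ is Lipschitz with constant $\|B_1\|\|B_2\|$. By Gaussian concentration [11, Proposition 10.3], it exceeds its mean by $\sqrt{2t}\,\|B_1\|\|B_2\|$ with probability at most $e^{-t}$. ∎

**Lemma A.4.** *Let $G$ be standard Gaussian with $l$ columns. For a set $S$ of $l$ rows, let $\Delta_S=|\det G_S|^2$, and fix one such set $S_0$. On an enlarged probability space there is a random variable $R>0$ such that, for every $S$, with $u=|S\setminus S_0|$,*

$$\mathbb E[\Delta_S/R]\le3^u,\qquad\mathbb E[(R/\Delta_S)^{1/12}]\le C^{u+1}.$$

*Proof.* Append two fresh Gaussian rows to $G_{S_0}$ to obtain $\widehat G$, and define

$$R=\det(\widehat G^*\widehat G)\Big/\binom{l+2}2.$$

By Cauchy–Binet, $R$ is the average of the squared maximal minors of $\widehat G$.

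Let $J=S\cap S_0$. Choose a unitary $[Q_1,Q_2]$, depending only on $G_J$, such that the $u$ columns of $Q_2$ span $\ker G_J$. Up to a permutation of rows,

$$\widehat G\,[Q_1,Q_2]=\begin{bmatrix}B&0\\K&\widehat\Gamma\end{bmatrix},\qquad B=G_JQ_1,\qquad\widehat\Gamma\in\mathbb F^{(u+2)\times u}.$$

Put $\Gamma=G_{S\setminus S_0}Q_2$. The matrices $K,\widehat\Gamma,\Gamma$ are independent, standard Gaussian and independent of $B$. Also $\Delta_S=|\det B|^2|\det\Gamma|^2$.

*First moment.* Let $P$ be the orthogonal projector onto the range of $\widehat\Gamma$. A Schur complement gives

$$X:=\frac{|\det B|^2\det(\widehat\Gamma^*\widehat\Gamma)}{\det(\widehat G^*\widehat G)}=\frac{|\det B|^2}{\det(B^*B+K^*(I-P)K)}.$$

The conditional law of $K^*(I-P)K$ does not depend on $\widehat\Gamma$. So $X$ is independent of $(\widehat\Gamma,\Gamma)$.

By Cauchy–Binet, $X$ is the fraction of $\det(\widehat G^*\widehat G)$ contributed by the $\binom{u+2}2$ minors that contain the rows $J$. The rows of $\widehat G$ are exchangeable, so $\mathbb EX=\binom{u+2}2/\binom{l+2}2$.

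By (A.1) and Lemma A.1(c), $\mathbb E|\det\Gamma|^2=u!$ and $\mathbb E\det(\widehat\Gamma^*\widehat\Gamma)^{-1}\le1/u!$. Therefore

$$\mathbb E\frac{\Delta_S}R=\binom{l+2}2\,\mathbb EX\cdot\mathbb E\frac{|\det\Gamma|^2}{\det(\widehat\Gamma^*\widehat\Gamma)}\le\binom{u+2}2\le3^u.$$

*Negative moment.* Lemma A.1(b) gives $\mathbb E(s/\chi_s^2)^{1/4}\le C$ uniformly in $s\ge1$. By (A.1), the ratio

$$\Delta_{S_0}/\Delta_S=|\det(G_{S_0\setminus S}Q_2)|^2/|\det\Gamma|^2$$

is distributed as a product of $u$ independent ratios $\chi_s^2/\tilde\chi_s^2$. Hence $\mathbb E(\Delta_{S_0}/\Delta_S)^{1/4}\le C^u$.

Let $g_1^*,g_2^*$ be the fresh rows, and let $\xi_s=g_s^*(G_{S_0}^*G_{S_0})^{-1}g_s\overset d=\chi_l^2/\chi_1^2$. The matrix determinant lemma and Hadamard's inequality give

$$\frac R{\Delta_{S_0}}\le2\cdot\frac{1+\xi_1}{l+1}\cdot\frac{1+\xi_2}{l+1}.$$

Each fraction has a moment of order $1/4$ bounded by an absolute constant. Hölder's inequality, applied to these two fractions and $\Delta_{S_0}/\Delta_S$, completes the proof. ∎
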